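# Sharp growth conditions for stopper vs. singular-controller games with constrained control directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the payoffs may grow in finite-horizon stopper vs. singular-controller games where only some coordinates of a diffusion are controlled. The coefficients are Lipschitz. The noise in the uncontrolled coordinates is non-degenerate and does not depend on the controlled ones. The price of control is a positive, non-increasing function of time. The payoffs are continuous, non-negative and $O(1+|z|^\beta)$, and the stopping payoff obeys the gradient constraint.

Bovo, De Angelis and Palczewski studied square-integrable controls and $\beta<1$. For those controls, we show that stopping at first contact with the obstacle is optimal in all such games if and only if $\beta\le2$. Convergence of the truncated games to the value holds in all such games if and only if $\beta\le1$. The latter threshold also governs uniqueness of continuous viscosity solutions with polynomial growth. The counterexamples are planar, with additive noise and smooth time-dependent payoffs, and they rest on a Lavrentiev gap. Neither threshold is present when all coordinates are controlled.

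## 1. Introduction

In a stopper vs. singular-controller game, one player displaces a diffusion in $\mathbb R^d$ by a process of finite variation and pays in proportion to the variation used. Her opponent chooses when to end the game. He then collects the cost of control, a running payoff $h$ and a stopping payoff $g$. One expects that he can secure the value $v$ by waiting until $v=g$, and that $v$ is characterised by a variational inequality.

When all $d$ coordinates are controlled, Bovo, De Angelis and Issoglio [4] obtain such a stopping rule for smooth payoffs of quadratic growth. Bovo, De Angelis and Palczewski [5] treat games where only $d_0<d$ coordinates are controlled. They truncate the payoffs, open the forbidden directions with a small weight $\gamma$, and pass to the limit. Their payoffs must be $O(1+|z|^\beta)$ with $\beta<1$. This restriction may look technical: admissible controls have two moments, whereas the cost only bounds the first.

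We show that there are two critical exponents, both caused by the constraint on the directions. The first-contact rule of [5] remains optimal for $\beta\le2$, and for every $\beta>2$ it can earn an arbitrarily small fraction of the value. For controls with $p$ moments, the critical exponent is $p$.

Approximation breaks down earlier. The truncated games converge to the value for $\beta\le1$. For every $\beta>1$, both truncation and the limit $\gamma\downarrow0$ can miss it. The cause is a Lavrentiev gap: at suitable points $z$, integrable controls cost at most $|z|^{1+o(1)}$, while square-integrable controls cost at least $|z|^{\beta-o(1)}$. Every number in the gap is attained by a viscosity solution of polynomial growth. Thus the variational inequality can have a continuum of solutions, although the noise is a standard Brownian motion, the data are smooth and the price of control is one. The gap and the non-uniqueness already occur in a singular control problem without a stopper.

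The study of these games began with Hernandez-Hernandez, Simon and Zervos [16]. Later work covers one-dimensional dynamics [2, 3, 7] and degenerate diffusions [6]. In [6] the growth condition is relaxed for smoother payoffs, but all coordinates are controlled. We know of no earlier result for the constrained game with $\beta\ge1$. For classical controls with values in a compact set, Perninge [20] proves optimality of first contact under arbitrary polynomial growth. Our examples show that this does not carry over to singular controls.

Several of our ideas have precedents. Dependence of an infimum on the class of competitors goes back to Lavrentiev [19]; see [14] for deterministic impulsive control. The control in our examples is modelled on doubling strategies, whose exclusion by admissibility conditions is discussed in [11, 15]. The resulting non-uniqueness resembles that in models with bubbles [8, 12], where it comes from superlinear volatility. The positive results use the martingale viewpoint of [17], time discretisation of controls as in [18], and the treatment of the final jump in [5]. They do not use the theorems of [4, 5, 6].

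Section 2 contains the setting and the main results. Section 3 studies bounded controls. Section 4 proves the positive results, and Section 5 constructs the counterexamples. The viscosity arguments are in the Appendix.

## 2. Setting and main results

Let $(\Omega,\mathcal F,\mathbb F,\mathsf P)$ satisfy the usual conditions and carry a $d'$-dimensional $\mathbb F$-Brownian motion $W$. Fix $T>0$ and $d=d_0+d_1$, with $d_0\ge1$ and $d_1\ge0$. We write $z=(x,y)\in\mathbb R^{d_0}\times\mathbb R^{d_1}$ and identify $a\in\mathbb R^{d_0}$ with $(a,0)$. The set of stopping times with values in $[t,T]$ is $\mathcal T_t$.

A *control* is an adapted, càdlàg, $\mathbb R^{d_0}$-valued process $\xi$ of finite variation on $[t,T]$, with $\xi_{t-}=0$. Its variation on $[t,s]$, initial jump included, is $\nu_s$. For $p\in[1,\infty]$, let $\mathcal A^p_t$ be the class of controls with $\nu_T\in L^p$. The state $Z=(X,Y)$ and the accumulated cost are
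$$
Z_s=z+\int_t^s b(Z_u)\,du+\int_t^s\kappa(Z_u)\,dW_u+\xi_s,\qquad
\Gamma_s=\int_t^s h(u,Z_u)\,du+\int_{[t,s]}f(u)\,d\nu_u,
$$
with $Z_{t-}=z$ and $\Gamma_{t-}=0$. We set
$$
\mathcal J_{t,z}(\xi,\tau)=\mathsf E\big[g(\tau,Z_\tau)+\Gamma_\tau\big],\qquad
v_p(t,z)=\inf_{\xi\in\mathcal A^p_t}\sup_{\tau\in\mathcal T_t}\mathcal J_{t,z}(\xi,\tau).
$$
Up to a shift of time, the upper value in [5] is $v_2$. A discount factor can be absorbed into $f,g,h$.

A function $\varphi$ is called *$f$-Lipschitz* if $|\varphi(t,x,y)-\varphi(t,x',y)|\le f(t)|x-x'|$ for all $t,x,x',y$.

**Assumption 2.1** (Dynamics). The functions $b$ and $\kappa$ are Lipschitz. The last $d_1$ rows of $\kappa(x,y)$ form a matrix $\sigma(y)$ independent of $x$, and $\sigma\sigma^\top(y)$ is invertible for every $y$.

**Assumption 2.2** (Payoffs). The function $f:[0,T]\to(0,\infty)$ is continuous and non-increasing. The functions $g,h:[0,T]\times\mathbb R^d\to[0,\infty)$ are continuous, $g$ is $f$-Lipschitz, and $g+h\le K(1+|z|^\beta)$ for some $K>0$ and $\beta\ge0$.

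Both assumptions are in force throughout. The first is weaker than [5, Ass. 2.1]. The second is [5, Ass. 2.2] without the condition $\beta<1$.

The first-contact rule of [5] is
$$
\theta_p=\inf\big\{s\ge t:\ v_p(s,Z_s)=g(s,Z_s)\ \text{ or }\ v_p(s,Z_{s-})=g(s,Z_{s-})\big\}.
$$
Whenever we use it, either $v_p$ is continuous or $\theta_p\equiv T$, so it is a stopping time. Following [5, Rem. 2.5], we call it *optimal* if
$$
v_p(t,z)\le\mathcal J_{t,z}(\xi,\theta_p)\qquad\text{for all }(t,z)\text{ and all }\xi\in\mathcal A^p_t .
$$
In that case the stopper loses nothing by announcing his feedback rule first, and $v_p$ is the value of the game. We make no claim about the game in which he must announce a stopping time that cannot react to the control.

**Theorem 2.3.** *Let $p\in[1,\infty]$, and suppose that $\beta\le p$ or $d_1=0$. Then $v_p=v_\infty$. This function is continuous, $f$-Lipschitz and bounded by a multiple of $1+|z|^\beta$, and $\theta_p$ is optimal.*

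Let $v^{(m)}$ be the value for the payoffs $g\wedge m$ and $h\wedge m$. By Theorem 2.3 it does not depend on $p$, so
$$
v_*:=\lim_{m\to\infty}v^{(m)}\le v_1\le v_p\le v_\infty . \tag{2.1}
$$
Let $\mathcal L$ be the generator of the uncontrolled diffusion and $\nabla^0$ the gradient in $x$. The variational inequality of the game is
$$
\max\big\{\min\{\partial_tu+\mathcal Lu+h,\ f-|\nabla^0u|\},\ g-u\big\}=0\ \text{ in }(0,T)\times\mathbb R^d,\qquad u(T,\cdot)=g(T,\cdot). \tag{2.2}
$$
A *solution* means a viscosity solution that is continuous on $[0,T]\times\mathbb R^d$ and has polynomial growth. Thus the left-hand side is $\ge0$ for test functions touching $u$ from above, and $\le0$ for those touching from below.

**Theorem 2.4.** *For any $\beta\ge0$, the functions $v_*$ and $v_\infty$ are the smallest and the largest solution of (2.2). At every $(t,z)$,*
$$
\{u(t,z):\ u\text{ is a solution of (2.2)}\}=[v_*(t,z),v_\infty(t,z)].
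$$
*If $\beta\le1$ or $d_1=0$, then $v_*=v_\infty$.*

Our main result shows that the restrictions on $\beta$ cannot be weakened. It concerns $T=1$, $f\equiv1$, $d_0=d_1=1$ and
$$
dX_s=dW^1_s+d\xi_s,\qquad dY_s=\mu(X_s)\,ds+dW^2_s,\qquad \mu(x)=\sqrt{1+x^2}-1 . \tag{2.3}
$$
These dynamics also satisfy [5, Ass. 2.1].

**Theorem 2.5.** *Let $1<\alpha<\beta$. There are smooth functions $g,h\ge0$ of $(t,y)$ which, like each of their derivatives, are $O(1+|y|^\beta)$, and there are points $(t_k,z_k)$ with $|z_k|\to\infty$, such that the following holds for (2.3) as $k\to\infty$.*

*(i) With running payoff $h$ and stopping payoff $0$, and for $1\le p<\alpha<q\le\infty$,*
$$
v_p(t_k,z_k)\le|z_k|^{1+o(1)},\qquad v_q(t_k,z_k)=|z_k|^{\beta+o(1)} .
$$

*(ii) With running payoff $h$ and stopping payoff $g$, and for $1\le p<\alpha$, we have $v_p>g$ on $[0,1)\times\mathbb R^2$. Hence $\theta_p\equiv1$. Moreover,*
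$$
\inf_{\xi\in\mathcal A^p_{t_k}}\mathcal J_{t_k,z_k}(\xi,\theta_p)\le|z_k|^{1+o(1)},\qquad v_p(t_k,z_k)=|z_k|^{\beta+o(1)} .
$$

**Corollary 2.6.** *Fix $p\in(1,\infty)$, for instance $p=2$ as in [5]. Consider all games satisfying Assumptions 2.1 and 2.2 with a given exponent $\beta$.*

*(a) The rule $\theta_p$ is optimal in all of them if and only if $\beta\le p$.*

*(b) The convergence $v^{(m)}\to v_p$ holds in all of them if and only if $\beta\le1$.*

*(c) The solution of (2.2) is unique in all of them if and only if $\beta\le1$. For every $\beta>1$, one of them has a continuum of solutions, each bounded by a multiple of $1+|z|^\beta$.*

*Proof.* Sufficiency follows from Theorems 2.3 and 2.4. For necessity in (a), use Theorem 2.5(ii) with $\alpha\in(p,\beta)$. For (b) and (c), use Theorem 2.5(i) with $1<\alpha<\beta\wedge p$. It gives $v_*\le v_1<v_p\le v_\infty$ at $(t_k,z_k)$ for large $k$, and Theorem 2.4 applies. ∎

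**Remark 2.7.** In Theorem 2.5(ii) the value never touches the obstacle before the horizon. Yet, by (i), deleting the obstacle lowers the value by an unbounded factor. Our examples use time-dependent payoffs, and we do not determine the thresholds for time-homogeneous ones.

### 2.1. Opening the forbidden direction

The other approximation in [5, Sec. 2.1] adds a term $\gamma\,d\xi'_s$ to $dY_s$. It charges a price $f^\gamma\ge f$ for the Euclidean variation of $(\xi,\xi')$, where $f^\gamma\to f$ as $\gamma\downarrow0$. For $f\equiv1$ this price is constant. Let $u^\gamma$ be the resulting upper value over square-integrable controls. This approximation also fails, even without truncation.

**Corollary 2.8.** *In the game of Theorem 2.5(i) with $\alpha<2$, for all large $k$,*
$$
\limsup_{\gamma\downarrow0}u^\gamma(t_k,z_k)\le v_1(t_k,z_k)<v_2(t_k,z_k).
$$

*Proof.* In the coordinates $(x,y/\gamma)$, the approximating game satisfies our assumptions with $d_1=0$. By Theorem 2.3, $u^\gamma$ is unchanged if integrable controls are admitted. Taking $\xi'=0$ gives $u^\gamma\le f^\gamma v_1$. ∎

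### 2.2. Notation

We write $Z^*=|z|\vee\sup_{s\in[t,T]}|Z_s|$ and $\hat Z=Z-\xi$. The process $\hat Z$ is continuous. For a function $\varphi$, put
$$
V^\varphi_s=V_s^\varphi(\xi)=\varphi(s,Z_s)+\Gamma_s,
$$
so that $\mathcal J_{t,z}(\xi,\tau)=\mathsf E[V^g_\tau]$. If $\varphi$ is continuous and $f$-Lipschitz, then
$$
V^\varphi_{s-}\le V^\varphi_s\qquad\text{for all }s\in[t,T], \tag{2.4}
$$
where $V^\varphi_{t-}=\varphi(t,z)$. Positive constants $c,C$ may change from line to line.

## 3. Properties of the game with bounded controls

In this section $\beta\ge0$ is arbitrary, and we write $v=v_\infty$.

### 3.1. Estimates for the controlled dynamics

**Lemma 3.1.** *For $q\in[1,\infty)$, $\xi\in\mathcal A^q_t$ and $s\in[t,T]$,*
$$
\|Z^*\|_q\le C_q(1+|z|+\|\nu_T\|_q),\qquad
\Big\|\sup_{[t,s]}|\hat Z-z|\Big\|_q\le C_q\sqrt{s-t}\,(1+|z|+\|\nu_T\|_q).
$$
*For $\xi,\xi'\in\mathcal A^2_t$ and a common initial point, $\mathsf E\sup_{[t,T]}|\hat Z-\hat Z'|^2\le C\,\mathsf E\int_t^T|\xi_u-\xi'_u|^2du$.*

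*Proof.* Stop $\hat Z$ when it leaves a large ball, so that the norms below are finite. Since $|Z|\le|\hat Z|+\nu_T$, linear growth and the Burkholder–Davis–Gundy inequality give, for $t\le r\le s$,
$$
\Big\|\sup_{[r,s]}|\hat Z-\hat Z_r|\Big\|_q\le C\sqrt{s-r}\,\Big(1+\Big\|\sup_{[r,s]}|\hat Z|\Big\|_q+\|\nu_T\|_q\Big).
$$
If $C\sqrt{s-r}\le1/2$, the supremum on the right can be absorbed. Iterating over finitely many such intervals and removing the localisation proves the first bound. The display with $r=t$ then gives the second. The last bound follows from Doob's inequality and Gronwall's lemma. ∎

Let $D_n=\{jT2^{-n}:0\le j\le2^n\}$. Let $\mathcal S^n_t$ consist of the piecewise constant controls whose jumps occur in $D_n\cap(t,T]$ and have size at most $n$. These classes increase with $n$, and their union $\mathcal S_t$ is contained in $\mathcal A^\infty_t$.

Given $\xi\in\mathcal A_t^\infty$, define the *delayed control* by $\xi^n_s=\xi_{[s]}$, where $[s]$ is the last point of $D_n\cap(t,s]$. If there is no such point, put $\xi^n_s=0$. Then $\xi^n\in\mathcal S^n_t$ for large $n$. Denote its state process by $Z^n$.

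**Lemma 3.2.** *Let $\xi\in\mathcal A^\infty_t$ and $\mathcal G_s=\{(t,z)\}\cup\{(u,Z_u):t\le u\le s\}$. As $n\to\infty$:*

*(a) $\sup_s\operatorname{dist}\big((s,Z^n_s),\mathcal G_s\big)\to0$ in probability;*

*(b) $\mathsf E\sup_s\big(V^\varphi_s(\xi^n)-V^\varphi_s(\xi)\big)^+\to0$ for every continuous, $f$-Lipschitz $\varphi$ of polynomial growth.*

*Proof.* We have $\xi^n_s\to\xi_s$, boundedly, at every continuity point $s>t$. By Lemma 3.1, $\sup|\hat Z^n-\hat Z|\to0$ in $L^2$. Now $Z^n_s-Z_{[s]}=\hat Z^n_s-\hat Z_{[s]}$, while $Z^n_s-z=\hat Z^n_s-\hat Z_t$ before the first grid point. Uniform continuity of $\hat Z$ gives (a).

Since $f$ is non-increasing,
$$
\int_{[t,s]}f\,d\nu^n+f(s)|\xi_s-\xi^n_s|\le\int_{[t,s]}f\,d\nu .
$$
The $f$-Lipschitz property therefore yields
$$
V^\varphi_s(\xi^n)-V^\varphi_s(\xi)\le\big|\varphi(s,\hat Z^n_s+\xi_s)-\varphi(s,\hat Z_s+\xi_s)\big|+\int_t^T|h(u,Z^n_u)-h(u,Z_u)|\,du .
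$$
The supremum over $s$ of the right-hand side tends to zero in probability. It is bounded in $L^2$ by Lemma 3.1, which proves (b). ∎

### 3.2. Dynamic programming inequalities

We recall some facts on optimal stopping of the uncontrolled process [13, Prop. 2.3, Lem. 8.4, Thm. 8.5 and proof of Thm. 8.6]. Let $S\in(0,T]$, and let $\phi\ge g(S,\cdot)$ be continuous with polynomial growth. Put
$$
w(t,z)=\sup_{t\le\tau\le S}\mathsf E\Big[\int_t^\tau h(u,Z_u)\,du+g(\tau,Z_\tau)1_{\{\tau<S\}}+\phi(Z_S)1_{\{\tau=S\}}\Big]. \tag{3.1}
$$
Then $w\ge g$, and $w$ is continuous on $[0,S]\times\mathbb R^d$ with polynomial growth. The process $V^w$ is a supermartingale on $[t,S]$, and a martingale until $w=g$ for the first time. By the Markov property, this holds in $\mathbb F$ and for random initial states with all moments. Finally, $w$ dominates every continuous viscosity subsolution of
$$
\max\{\partial_tu+\mathcal Lu+h,\ g-u\}=0 \tag{3.2}
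$$
that has polynomial growth and satisfies $u(S,\cdot)\le\phi$.

Define $w_n$ backwards in time, starting from $w_n(T,\cdot)=g(T,\cdot)$. For consecutive points $S'<S$ of $D_n$, let $w_n$ be given on $[S',S)\times\mathbb R^d$ by (3.1) with
$$
\phi(z)=\min_{a\in\mathbb R^{d_0},\,|a|\le n}\{w_n(S,z+a)+f(S)|a|\}. \tag{3.3}
$$
Here $\phi\ge g(S,\cdot)$, because $w_n(S,\cdot)\ge g(S,\cdot)$ and $g$ is $f$-Lipschitz.

**Proposition 3.3.** *We have $w_n\downarrow v$. The function $v$ is Borel and $f$-Lipschitz, with $g\le v\le C(1+|z|^\beta)$ and $v(T,\cdot)=g(T,\cdot)$. For each $(t,z)$:*

*(a) for every $\varepsilon>0$ there is $\xi\in\mathcal S_t$ such that $\mathsf E[V^v_\tau]\le v(t,z)+\varepsilon$ for all $\tau\in\mathcal T_t$;*

*(b) if $\xi\in\mathcal S_t$, $\rho\in\mathcal T_t$ and $(v-g)(s,Z_s)>0$ for $t\le s<\rho$, then $v(t,z)\le\mathsf E[V^v_\rho]$;*

*(c) if $\xi=0$ and $s\in[t,T]$, then $v(t,z)\le\mathsf E\big[V^v_s+\sup_{u\in[t,s]}|g(u,Z_u)-g(s,Z_s)|\big]$.*

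*Proof.* Let $\xi\in\mathcal S^n_t$, and let $\tau_n$ be the first zero of the right-continuous process $(w_n-g)(s,Z_s)$. Between grid points, $V^{w_n}$ is a supermartingale, and it is a martingale there until $\tau_n$. By (3.3), its jumps at grid points are non-negative. They vanish for the control $\bar\xi^n$ that uses a Borel selection of minimisers in (3.3). Hence
$$
\mathsf E[V^{w_n}_\tau(\bar\xi^n)]\le w_n(t,z)\le\mathsf E[V^{w_n}_\rho(\xi)] \tag{3.4}
$$
for all $\tau,\rho\in\mathcal T_t$ with $\rho\le\tau_n$.

Taking $\rho=\tau_n$ and using $w_n\ge g$, we find $w_n(t,z)=\inf_{\xi\in\mathcal S^n_t}\sup_\tau\mathcal J_{t,z}(\xi,\tau)$. Lemma 3.2(b) with $\varphi=g$ now gives $w_n\downarrow v$. The null control gives $w_n\le C(1+|z|^\beta)$. Adding an initial jump to a bounded control shows that $v$ is $f$-Lipschitz.

Part (a) follows from the first inequality in (3.4), for large $n$. In (b) we have $\rho\le\tau_n$, since $w_n\ge v$, and dominated convergence applies to the second inequality. For (c), take $\rho=\tau_n\wedge s$. On $\{\tau_n<s\}$,
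$$
w_n(\tau_n,Z_{\tau_n})=g(\tau_n,Z_{\tau_n})\le w_n(s,Z_s)+|g(\tau_n,Z_{\tau_n})-g(s,Z_s)|.
$$
Since $\Gamma$ is non-decreasing, (c) follows on letting $n\to\infty$. ∎

### 3.3. Continuity of the value

**Proposition 3.4.** *The function $v$ is continuous. More generally, fix $b,\kappa,f,K,\beta$ and a family of pairs $(g,h)$ satisfying Assumption 2.2. If the functions $g$ are locally equicontinuous, then so are the corresponding functions $v$.*

*Proof.* Let $P_u$ be the transition kernel of $d\bar Y=\sigma(\bar Y)\,dW$. It is strong Feller [21, Cor. 10.1.4]. Writing $P_u=P_{u-\eta}P_\eta$ shows that $P_u\phi(y)$ is jointly continuous in $u>0$ and $y$, for bounded Borel $\phi$. A composition of two strong Feller kernels is continuous in total variation [10, Ch. IX]. Therefore $(u,y)\mapsto P_u(y,\cdot)$ is continuous in total variation for $u>0$. If $d_1=0$, the kernel is trivial.

Fix $R>0$, and let $M$ bound all the functions $v$ on $\{|z|\le R+1\}$. For $t<s\le T$, set
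$$
U_s(t,x,y)=\int\big(v(s,x,y')\wedge M\big)P_{s-t}(y,dy').
$$
For fixed $s$, these functions are locally equicontinuous on $[0,s)\times\mathbb R^d$. Below, $o(1)$ refers to $s-t\to0$, uniformly in $|z|\le R$ and in the family. We will show that $v(t,z)=U_s(t,z)+o(1)$.

Consider any control with $\mathsf E[\nu_T]\le(M+1)/f(T)$. Let $\zeta=\inf\{u\ge t:|Z_u|>N\}$, so that $\mathsf P(\zeta\le T)\le C/N$ by Lemma 3.1. Write $b^1$ for the last $d_1$ components of $b$. The process
$$
\vartheta_u=\sigma^\top(\sigma\sigma^\top)^{-1}(Y_u)\,b^1(Z_u)1_{\{u<\zeta\}}
$$
is bounded by a constant $C_N$. Let $\mathsf Q$ be the Girsanov measure under which $W+\int_t^\cdot\vartheta_u\,du$ is a Brownian motion on $[t,s]$. Up to $\zeta$, the process $Y$ agrees with the solution $\bar Y$ driven by this Brownian motion. Consequently,
$$
d_{\rm TV}\big(\operatorname{Law}(Y_s),P_{s-t}(y,\cdot)\big)\le\mathsf P(\zeta\le T)+d_{\rm TV}(\mathsf P,\mathsf Q)\le\frac CN+\big(e^{C_N^2(s-t)}-1\big)^{1/2}.
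$$
As $N$ is arbitrary, the left-hand side is $o(1)$. Also, $\hat Z_s=(X_s-\xi_s,Y_s)$ and $\mathsf E|\hat Z_s-z|\le C\sqrt{s-t}$. Since $v$ is $f$-Lipschitz, we obtain, uniformly over these controls,
$$
\mathsf E[v(s,\hat Z_s)\wedge M]=U_s(t,z)+o(1). \tag{3.5}
$$

For $\varepsilon\le1$, the control in Proposition 3.3(a) satisfies the required bound on $\mathsf E[\nu_T]$. Moreover,
$$
V^v_s\ge v(s,Z_s)+f(s)|\xi_s|\ge v(s,\hat Z_s).
$$
Thus (3.5) gives $v\ge U_s-o(1)$.

For the reverse inequality, combine Proposition 3.3(c) with (3.5) for $\xi=0$. The remaining terms are $\mathsf E[\Gamma_s]$, the expected oscillation of $g$, and $\mathsf E[v(s,Z_s)1_{\{|Z_s|>R+1\}}]$. All three are $o(1)$ by Lemma 3.1.

Equicontinuity at a point with $t_0<T$ follows by choosing $s$ slightly larger than $t_0$. At the horizon it follows from Proposition 3.3(c) with $s=T$, which gives $0\le v-g\le o(1)$. ∎

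## 4. Payoffs with at most critical growth

### 4.1. Optimality of first contact

*Proof of Theorem 2.3.* The case $p=\infty$ follows from that of any finite $p\ge\beta\vee1$, so let $p<\infty$. Under either hypothesis, $v=v_\infty$ satisfies
$$
v(t,z)\le C(1+|z|^p). \tag{4.1}
$$
For $d_1=0$, this holds because $v(t,z)\le v(t,0)+f(0)|z|$.

Fix $\xi\in\mathcal A^p_t$ and let $\theta$ be the first-contact time defined by $v$. It suffices to prove $v(t,z)\le\mathcal J_{t,z}(\xi,\theta)$. This gives $v\le v_p\le v$, and the remaining claims then follow from Section 3.

Put $\Lambda_s=(v-g)(s,Z_s)$. The map $s\mapsto\Lambda_s\wedge\Lambda_{s-}$ is lower semicontinuous and vanishes at $T$. It therefore vanishes at $\theta$, and it is bounded away from zero on $[t,s]$ for each $s<\theta$. Apply (2.4) to $v$ if $\Lambda_\theta=0$, and to $g$ if $\Lambda_{\theta-}=0$. In both cases $V^v_{\theta-}\le V^g_\theta$. It remains to show that
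$$
v(t,z)\le\mathsf E[V^v_{\theta-}]. \tag{4.2}
$$

This is trivial if $\Lambda_{t-}=0$. Otherwise, for $N>1/\Lambda_{t-}$, let
$$
\rho_N=\theta\wedge\inf\{s\ge t:\ \Lambda_s<1/N\ \text{ or }\ \nu_s>N\}.
$$
Then $\rho_N\uparrow\theta$. Let $\tilde\xi$ equal $\xi$ before $\rho_N$ and $\xi_{\rho_N-}$ from then on. Its variation is at most $N$, and $V^v_{\rho_N}(\tilde\xi)=V^v_{\rho_N-}(\xi)$. Furthermore, $v-g\ge1/N$ on the bounded set $\mathcal G_{\rho_N}$ associated with $\tilde\xi$.

Let $\tilde\xi^n$ be the delayed controls. Let $\rho^n$ be the minimum of $\rho_N$ and the first time at which $v=g$ along the state controlled by $\tilde\xi^n$. Lemma 3.2(a) and continuity of $v-g$ give $\mathsf P(\rho^n<\rho_N)\to0$. By Proposition 3.3(b) and Lemma 3.2(b),
$$
v(t,z)\le\mathsf E[V^v_{\rho^n}(\tilde\xi^n)]\le\mathsf E[V^v_{\rho^n}(\tilde\xi)]+o(1)\qquad(n\to\infty).
$$
Since $\sup_sV^v_s(\tilde\xi)$ is integrable, we conclude that
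$$
v(t,z)\le\mathsf E[v(\rho_N,Z_{\rho_N-})]+\mathsf E[\Gamma_{\rho_N-}].
$$
Let $N\to\infty$ and use left-continuity of $Z_{s-}$ and $\Gamma_{s-}$. The first term converges by domination, thanks to (4.1) and $Z^*\in L^p$. The second converges monotonically. This proves (4.2). ∎

### 4.2. Limits of the truncated games

**Lemma 4.1.** *If $\beta\le1$ or $d_1=0$, then $v_*=v_\infty$.*

*Proof.* Fix $(t,z)$, an integer $j_0\ge1$ with $2^{j_0}>|z|$, and $L\in\mathbb N$. Let $m$ be so large that $g,h\le m$ on the ball of radius $2^{j_0+L}$. Choose a bounded control $\xi$ that is $1/m$-optimal for $v^{(m)}(t,z)$. Then $f(T)\mathsf E[\nu_T]\le v_\infty(t,z)+1$. Hence $\mathsf E[Z^*]\le C$, independently of $m$ and $L$.

Since $\sum_{j\ge1}2^j1_{\{Z^*\ge2^j\}}\le2Z^*$, there is $N\in\{2^{j_0+1},\dots,2^{j_0+L}\}$ with
$$
N\,\mathsf P(Z^*\ge N)\le2C/L .
$$
Let $\rho$ be the first time that $|Z_s|\ge N$, with $\rho=\infty$ if there is none. Define a bounded control $\tilde\xi$ that agrees with $\xi$ before $\rho$. If $\beta\le1$, it does not act on $[\rho,T]$. Otherwise $d_1=0$, and it moves the state from $Z_{\rho-}$ to the origin and then does not act.

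As $|Z_{\rho-}|\le N$, in either case Lemma 3.1 and the strong Markov property give, on $\{\rho\le T\}$,
$$
\mathsf E\Big[f(\rho)|\Delta\tilde\xi_\rho|+\sup_{s\in[\rho,T]}g(s,\tilde Z_s)+\int_\rho^Th(s,\tilde Z_s)\,ds\ \Big|\ \mathcal F_\rho\Big]\le CN .
$$
Before $\rho$, the truncated and original payoffs coincide along the path. All payoffs are non-negative, so
$$
v_\infty(t,z)\le\sup_\tau\mathcal J_{t,z}(\tilde\xi,\tau)\le v^{(m)}(t,z)+\frac1m+CN\,\mathsf P(\rho\le T)\le v_*(t,z)+\frac1m+\frac{C}L .
$$
Let $m\to\infty$ and then $L\to\infty$. ∎

*Proof of Theorem 2.4.* Lemmas A.1 and A.2 in the Appendix show that $v_\infty$ is a solution and that every solution lies between $v_*$ and $v_\infty$.

For $\lambda\in[0,1]$, let $v^{m,\lambda}$ be the value over bounded controls for the payoffs
$$
(1-\lambda)(g\wedge m)+\lambda g,\qquad(1-\lambda)(h\wedge m)+\lambda h .
$$
By Lemma A.1, it solves the corresponding variational inequality. These payoffs form a family as in Proposition 3.4, and they equal $g,h$ on any given compact set when $m$ is large. By the Arzelà–Ascoli theorem and stability of viscosity solutions, every sequence $(v^{m,\lambda_m})_m$ has a subsequence converging locally uniformly to a solution of (2.2). The choice $\lambda_m=0$ shows that $v_*$ is a solution.

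Fix $m$ and $(t,z)$. The map $\lambda\mapsto v^{m,\lambda}(t,z)$ is non-decreasing and is an infimum of continuous functions, so it is right-continuous. It is left-continuous because $v^{m,\lambda'}\le(\lambda'/\lambda)v^{m,\lambda}$ for $0<\lambda<\lambda'$. Its range is therefore $[v^{(m)}(t,z),v_\infty(t,z)]$.

Given $a\in[v_*(t,z),v_\infty(t,z)]$, choose $\lambda_m$ with $v^{m,\lambda_m}(t,z)=a$. A subsequential limit is a solution taking the value $a$ at $(t,z)$. The last assertion of the theorem is Lemma 4.1. ∎

## 5. Payoffs with supercritical growth

We now work with (2.3) and fix $1<\alpha<\beta$. The running payoff will be concentrated on walls placed at increasing heights and at times accumulating at $1$.

Informally, the controller can raise $Y$ but cannot lower it. She can lift the state over a wall at a cost roughly proportional to its height. The noise then carries it into the path of the next wall with small probability. Always repeating the manoeuvre is cheap in expectation, but the total effort has a tail of index $\alpha$. The first lemma below shows that every cheap control produces such a tail.

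### 5.1. Construction of the payoffs

Set
$$
\begin{gathered}
t_k=1-2^{-k},\qquad\delta_k=64^{-k},\qquad\eta_k=4^{-k},\qquad\ell_k=2\sqrt{\alpha k2^{-k}},\\
R_k=e^{k^2},\qquad L_k=R_{k-1}+\ell_k,\qquad H_k=R_k^\beta e^{-k^{3/2}},\qquad I_k=[t_k-2\delta_k,\,t_k-\delta_k].
\end{gathered}
$$
The $k$-th wall is $I_k\times[L_k,R_k]$, and the initial states are $z_k=(0,R_k)$.

Let $\bar\Phi$ be the standard normal tail function. Since $\log\bar\Phi(a)\sim-a^2/2$ as $a\to\infty$,
$$
\pi_k:=\bar\Phi\Big(\frac{\ell_k+\eta_{k-1}}{\sqrt{2^{-k}-2\delta_k}}\Big)=e^{-(2\alpha+o(1))k}. \tag{5.1}
$$
On the other hand, $H_k/H_{k-1}=e^{(2\beta+o(1))k}$. We can therefore fix $k_0\ge2$ such that
$$
\pi_kH_k\ge2H_{k-1}\quad\text{and}\quad2\eta_k\le\ell_k\le1\qquad\text{for all }k\ge k_0. \tag{5.2}
$$

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. The function
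$$
\chi_k(t)=\chi\Big(\frac{t-t_k+2\delta_k}{\delta_k}\Big)\chi\Big(\frac{t_k-\delta_k-t}{\delta_k}\Big)
$$
equals one on $I_k$ and vanishes outside $(t_k-3\delta_k,t_k)$. These time intervals are disjoint. Define
$$
h(t,y)=\sum_{k\ge k_0}\frac{H_k}{\delta_k}\chi_k(t)\,\chi\Big(\frac{y-L_k}{\eta_k}\Big)\chi\Big(\frac{R_k-y}{\eta_k}\Big),\qquad
g(t,y)=\sum_{k\ge k_0}\frac{H_k}2\chi_k(t)\,\chi\Big(\frac{y-R_k}{\eta_k}\Big).
$$

The $k$-th terms vanish for $y\le R_{k-1}$, so both sums are locally finite and smooth. Derivatives of order $j\ge0$ of the $k$-th terms are bounded by
$$
C_jH_k\delta_k^{-1-j}\le C_jR_{k-1}^\beta\,e^{2\beta k-k^{3/2}}64^{(1+j)k}\le C_j'R_{k-1}^\beta .
$$
This proves the growth claims in Theorem 2.5. The function $g$ is $f$-Lipschitz because it does not depend on $x$, and $g(1,\cdot)=0$.

### 5.2. A lower bound for all controls

**Lemma 5.1.** *Let $k\ge k_0$, $t\le t_{k-1}$ and $z=(x,y)$, and put*
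$$
\varpi=\min_{s\in I_k}\mathsf P(y+W^2_s-W^2_t\ge L_k)>0 .
$$
*Suppose that a control satisfies $A:=\mathsf E\int_t^1h(s,Y_s)\,ds<\varpi H_k/2$. Then there are deterministic times $s_m\in I_m$ such that*
$$
\mathsf P(Y_{s_m}\ge R_m)\ge R_m^{-\alpha+o(1)}\qquad(m\to\infty). \tag{5.3}
$$
*Moreover, if $y\ge R_{k-1}-\eta_{k-1}$, then $\varpi H_k/2\ge H_{k-1}$.*

*Proof.* We have $h=H_m/\delta_m$ on the $m$-th wall, and $I_m$ has length $\delta_m$. So for every $m\ge k$ there is $s_m\in I_m$ with
$$
\mathsf P(L_m\le Y_{s_m}\le R_m)\le A/H_m .
$$
Write $P_m=\mathsf P(Y_{s_m}\ge R_m)$. Since $\mu\ge0$, we have $Y_s\ge Y_u+W^2_s-W^2_u$ for $s\ge u$. Also, $s_m-s_{m-1}\ge2^{-m}-2\delta_m$. Brownian increments are independent of the past, so
$$
P_k\ge\varpi-\frac A{H_k},\qquad P_m\ge\pi_mP_{m-1}-\frac A{H_m}\quad(m>k).
$$
Let $Q_m=\pi_{k+1}\cdots\pi_m$, with $Q_k=1$. By (5.2), $H_mQ_m\ge2^{m-k}H_k$. Dividing the recursion by $Q_m$ and summing gives
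$$
\frac{P_m}{Q_m}\ge\varpi-A\sum_{j=k}^m\frac1{H_jQ_j}\ge\varpi-\frac{2A}{H_k}>0 .
$$
By (5.1), $Q_m=e^{-(\alpha+o(1))m^2}$, which proves (5.3).

Finally, if $y\ge R_{k-1}-\eta_{k-1}$, then $L_k-y\le\ell_k+\eta_{k-1}$. Also $s-t\ge2^{-k}-2\delta_k$ for $s\in I_k$. Hence $\varpi\ge\pi_k$, and (5.2) applies. ∎

### 5.3. A control that avoids the walls

**Lemma 5.2.** *For each $k\ge k_0$ there is a control from $(t_k,z_k)$ such that, for every $p\in[1,\alpha)$,*
$$
\mathsf E\int_{t_k}^1h(s,Y_s)\,ds\le C,\qquad\|\nu_1\|_p\le C_p\,64^kR_{k+1}.
$$
*The constants do not depend on $k$.*

*Proof.* For $m>k$, put $r_m=t_m-4\delta_m>t_{m-1}$. We define the control recursively. Let
$$
E_m=\{L_m-2\eta_m<Y_{r_m}<R_m+2\eta_m\}.
$$
On $E_m$, let $x_m>0$ solve $\delta_m\mu(x_m)=R_m+2\eta_m-Y_{r_m}$. Off $E_m$, let $x_m=0$. Set
$$
\xi_s=\sum_{m>k}x_m1_{[r_m,r_m+\delta_m)}(s),\qquad y_m=Y_{r_m}+\delta_m\mu(x_m).
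$$
Thus $y_m$ never lies in $(L_m-2\eta_m,R_m+2\eta_m)$, and $y_m=R_m+2\eta_m$ on $E_m$. Since $\mu(x)\ge x-1$,
$$
0\le x_m\le2R_m\delta_m^{-1}1_{E_m}. \tag{5.4}
$$

Let $W^*=\sup_{u,s\in[0,1]}|W_s-W_u|$, so that $\mathsf P(W^*\ge a)\le Ce^{-ca^2}$. We have $|X_s-\xi_s|\le W^*$, and $\mu$ is $1$-Lipschitz. Hence
$$
\Big|Y_s-Y_u-\int_u^s\mu(\xi_r)\,dr-(W^2_s-W^2_u)\Big|\le(s-u)W^*,\qquad t_k\le u\le s<1. \tag{5.5}
$$

*The running cost.* For $s\in[t_m-3\delta_m,t_m]$, (5.5) and $\mu(0)=0$ give
$$
|Y_s-y_m|\le|W^2_s-W^2_{r_m}|+4\delta_mW^* .
$$
If $h(s,Y_s)>0$, the left-hand side is at least $\eta_m$. As $\eta_m^2/\delta_m=4^m$, this has probability at most $Ce^{-c4^m}$. The expected running cost is therefore at most $C\sum_mH_me^{-c4^m}<\infty$.

*The probability of acting.* Let $m>k$, and suppose that $E_{m+1}$ occurs and $W^*\le2^{m/4}$. We claim that $E_m$ occurs too. Suppose it does not. Apply (5.5) on $[r_j,r_{m+1}]$, where $j<m$ is the last index for which $E_j$ occurs, or on $[t_k,r_{m+1}]$ if there is none. In both cases
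$$
Y_{r_{m+1}}\le R_{m-1}+1+2W^*<R_m .
$$
By (5.2), however, $E_{m+1}$ requires $Y_{r_{m+1}}>R_m$. This proves the claim.

Now apply (5.5) on $[r_m,r_{m+1}]$, whose length is at most $2^{-m}$. It yields
$$
W^2_{r_{m+1}}-W^2_{r_m}\ge\ell_{m+1}-4\eta_m-2^{-3m/4}.
$$
This event is independent of $E_m\in\mathcal F_{r_m}$. The threshold is $(1+o(1))\ell_{m+1}$ and the variance is $(1+o(1))2^{-m-1}$. Its probability is thus $\bar\pi_m=e^{-(2\alpha+o(1))m}$, which does not depend on $k$. We have shown that
$$
\mathsf P(E_{m+1})\le\bar\pi_m\mathsf P(E_m)+Ce^{-c2^{m/2}}.
$$

Fix $\alpha'\in(p,\alpha)$ and put $e_m=R_m^{\alpha'}\mathsf P(E_m)$. Then
$$
e_{m+1}\le\bar\pi_me^{\alpha'(2m+1)}e_m+CR_{m+1}^{\alpha'}e^{-c2^{m/2}}.
$$
The coefficient of $e_m$ is at most one for all but finitely many $m$, and the last terms are summable. Hence $e_m\le C(e_{k+1}+1)$, and so
$$
\mathsf P(E_m)\le C(R_{k+1}/R_m)^{\alpha'},\qquad m>k. \tag{5.6}
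$$

*The cost of control.* By (5.6) and the Borel–Cantelli lemma, only finitely many $E_m$ occur. Thus $\xi$ is a càdlàg control on $[t_k,1]$, with $\nu_1=2\sum_mx_m$. Using (5.4), (5.6) and $R_{k+1+i}/R_{k+1}\ge e^{i^2}$, we obtain
$$
\|\nu_1\|_p\le4\sum_{m>k}64^mR_m\,\mathsf P(E_m)^{1/p}\le C\,64^kR_{k+1}\sum_{i\ge0}64^ie^{-(\alpha'/p-1)i^2}.
$$
The last series converges. ∎

*Proof of Theorem 2.5.* Note that $64^kR_{k+1}=|z_k|^{1+o(1)}$ and $H_k=|z_k|^{\beta+o(1)}$. In both games, the null control gives $v_p\le C(1+|z|^\beta)$ for all $p$. In both, the stopping payoff vanishes at time $1$, so Lemma 5.2 gives
$$
\inf_{\xi\in\mathcal A^p_{t_k}}\mathcal J_{t_k,z_k}(\xi,1)\le|z_k|^{1+o(1)},\qquad1\le p<\alpha. \tag{5.7}
$$

(i) With zero stopping payoff, $\tau=1$ is a best response to every control. Hence (5.7) bounds $v_p(t_k,z_k)$.

Let $\alpha<q<\infty$ and $\xi\in\mathcal A^q_{t_k}$. By Lemma 3.1, $\mathsf P(Z^*\ge R_m)=O(R_m^{-q})$, which rules out (5.3). Lemma 5.1 with index $k+1$ then shows that the expected running cost is at least $H_k$. Therefore $v_\infty(t_k,z_k)\ge v_q(t_k,z_k)\ge H_k$.

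(ii) Fix $(t,z)$ with $t<1$, and any control with $B:=\sup_\tau\mathcal J_{t,z}(\xi,\tau)<\infty$. For large $m$, stopping at a deterministic time $s\in I_m$ gives
$$
\mathsf P(Y_s\ge R_m)\le2B/H_m .
$$
Since $\beta>\alpha$, this again rules out (5.3). By Lemma 5.1,
$$
v_p(t,z)\ge\varpi H_k/2>0\qquad\text{for every }k\ge k_0\text{ with }t_{k-1}\ge t.
$$
Using the index $k+1$ and the last assertion of that lemma, we also get
$$
v_p(t,x,y)\ge H_k\qquad\text{if }k\ge k_0,\ t\le t_k\text{ and }y\ge R_k-\eta_k. \tag{5.8}
$$

If $g(t,y)>0$, then the conditions in (5.8) hold for some $k$ with $g(t,y)\le H_k/2$. Hence $v_p>g$ on all of $[0,1)\times\mathbb R^2$, and $\theta_p\equiv1$. The two estimates in (ii) now follow from (5.7) and (5.8). ∎

## Appendix A. Viscosity solutions

**Lemma A.1.** *The function $v=v_\infty$ is a solution of (2.2).*

*Proof.* Continuity, growth and the terminal condition were proved in Section 3.

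Let $\varphi$ touch $v$ from above at $(t,z)$. If $v=g$ there, nothing needs proof. Otherwise, apply Proposition 3.3(b) with $\xi=0$ and exit times from small cylinders. Itô's formula gives $\partial_t\varphi+\mathcal L\varphi+h\ge0$ at $(t,z)$. The $f$-Lipschitz property gives $|\nabla^0\varphi|\le f$ there.

Now let $\varphi$ touch $v$ from below at $(t,z)$. We may assume that the contact is strict. As $v\ge g$, the required inequality can fail only if
$$
\partial_t\varphi+\mathcal L\varphi+h>0\quad\text{and}\quad|\nabla^0\varphi|<f
$$
on some small cylinder $[t,t+r]\times\overline B_r(z)$. Suppose this is so. Choose $\delta>0$ with $v\ge\varphi+\delta$ on the lateral and terminal boundary of the cylinder.

For $\xi\in\mathcal S_t$, let $\rho=\inf\{s\ge t:|Z_s-z|\ge r\}\wedge(t+r)$. The segment from $Z_{\rho-}$ to $Z_\rho$ contains a point $z'$ with $(\rho,z')$ on that boundary. Thus
$$
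v(\rho,Z_\rho)+f(\rho)|\Delta\xi_\rho|\ge v(\rho,z')+f(\rho)|z'-Z_{\rho-}|\ge\varphi(\rho,Z_{\rho-})+\delta .
$$
Before $\rho$, the drift and the jumps of $V^\varphi$ are non-negative. Hence
$$
\mathsf E[V^v_\rho]\ge\mathsf E[V^\varphi_{\rho-}]+\delta\ge v(t,z)+\delta
$$
for every $\xi\in\mathcal S_t$. This contradicts Proposition 3.3(a). ∎

**Lemma A.2.** *Every solution $u$ of (2.2) satisfies $v_*\le u\le v_\infty$.*

*Proof.* Points where $u$ can be touched from below are dense, so $u\ge g\ge0$. Every test function touching $u$ from above satisfies $|\nabla^0\varphi|\le f$ at the contact point. This follows from (2.2) where $u>g$. Where $u=g$, it holds because $\varphi$ also touches $g$ from above. A viscosity bound on directional derivatives integrates along lines [1, Ch. II, Sec. 5], so $u$ is $f$-Lipschitz.

*Upper bound.* The function $u$ is a subsolution of (3.2). If $u(S,\cdot)\le w_n(S,\cdot)$ at a grid point $S$, the $f$-Lipschitz property shows that $u(S,\cdot)$ lies below the function (3.3). Backward induction gives $u\le w_n$. Hence $u\le v_\infty$.

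*Lower bound.* Fix $m$ and let $w=v^{(m)}$. This function is bounded and non-negative, and by Lemma A.1 it solves the truncated problem. Put
$$
\psi(t,z)=\tfrac12f(T)e^{-\lambda t}\sqrt{1+|z|^2},\qquad w^\varepsilon=(1-\varepsilon)w-\varepsilon\psi-\varepsilon/t,
$$
where $\varepsilon\in(0,1)$ and $\lambda>0$ is so large that $\partial_t\psi+\mathcal L\psi\le0$.

Suppose that $\mathcal O=\{w^\varepsilon>u\}$ is non-empty. It is open and relatively compact in $(0,T)\times\mathbb R^d$. On $\mathcal O$ we have $w>u\ge g\wedge m$. Therefore, in the viscosity sense on $\mathcal O$,
$$
\partial_tw^\varepsilon+\mathcal Lw^\varepsilon+h\ge\varepsilon/T^2,\qquad|\nabla^0w^\varepsilon|\le(1-\varepsilon/2)f. \tag{A.1}
$$

Let $(t_j,z_j,t'_j,z'_j)$ maximise
$$
w^\varepsilon(t,z)-u(t',z')-\tfrac j2\big(|t-t'|^2+|z-z'|^2\big).
$$
Along a subsequence, both points converge to the same point of $\mathcal O$ and the penalty term tends to zero [9, Lem. 3.1]. The theorem on sums [9, Thm. 3.2] provides limiting jets of $w^\varepsilon$ and $u$ with a common first-order part. For large $j$, its $x$-component has norm at most $(1-\varepsilon/2)f(t_j)<f(t_j')$.

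The supersolution inequality for $u$ therefore reads $\partial_tu+\mathcal Lu+h\le0$. Subtract it from (A.1), using that $b$ and $\kappa$ are Lipschitz as in [9, Ex. 3.6]. This gives
$$
\varepsilon/T^2\le h(t_j,z_j)-h(t'_j,z'_j)+Cj|z_j-z'_j|^2\longrightarrow0,
$$
a contradiction. Thus $w^\varepsilon\le u$. Letting $\varepsilon\to0$ gives $v^{(m)}\le u$, at $t=0$ by continuity. Finally, let $m\to\infty$. ∎
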